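# A Short Proof of the Non-linear Inequalities between Predictive and Kolmogorov Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vyugin and V'yugin compared Kolmogorov complexity with predictive complexity for losses resembling the square loss. Their main theorems say that the worst-case ratio on sequences of length $n$ is asymptotic to $\frac1a\log n$, where $a$ is the cost of a confident mistake, and give an analogous relation for complexities per symbol. We obtain both upper bounds from one Kraft-type inequality, by two choices of a parameter.

The proof also shows that the first theorem needs a condition on the additive constant in predictive complexity. We find the necessary and sufficient condition, and determine the ratio when it fails.

## 1 Introduction

In on-line prediction, the bits $x_1,x_2,\ldots$ are revealed one at a time. Before seeing $x_i$ a predictor announces a number $p_i\in[0,1]$, and afterwards it pays $\lambda(x_i,p_i)$. The predictive complexity $KG(x)$ of Vovk and Watkins [5] formalizes the least total payment achievable on $x$ by algorithmic means. For the logarithmic loss it is close to Kolmogorov complexity $K(x)$. For the square loss it behaves quite differently.

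Kalnishkan [1] described the linear inequalities between predictive complexities. Those that bound logarithmic complexity by square-loss complexity contain a term proportional to the length of $x$. Vyugin and V'yugin [6] removed this term at the price of a factor $\log n$. They label the binary tree with four letters, reconstruct a sequence from two words of labels, and estimate the resulting product of binomial sums. They also use this count in the lower bound, to locate a sequence of nearly prescribed predictive complexity.

We need no labelling, reconstruction or binomial sums. Each additional bit multiplies $\sum_x2^{-sKG(x)}$ by a factor close to 1, and the coding theorem turns this into a linear inequality with slope $s$ (Propositions 2 and 3). The inequality is uniform in $s$. Taking $s\approx\frac1a\log n$ makes its length term bounded and gives the first theorem. A constant $s$ gives the second.

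The ingredients have predecessors. The two cases in Proposition 2, and the use of sequences with few ones for lower bounds, come from [6]. Exponential weighting is the usual Chernoff device. Kalnishkan, Vovk and Vyugin [2] applied it to count easily predicted strings, and in [3] they compared losses per symbol for general loss functions. For fixed $s$, Proposition 3 is an inequality of the type studied in [1]. What we add is the variable slope and the exact treatment of the additive constant.

The main results are Theorems 1 and 2, proved in Section 4. The Appendix is not needed for the proofs. It gives counterexamples showing that our two departures from the statements of [6] are unavoidable. These comments refer to the ECCC report; we have not compared it with the conference version or with [7].

## 2 Predictive complexity

Sequences are finite and binary, $\Lambda$ is the empty sequence, and $l(x)$ is the length of $x$. Logarithms are to base 2, and $H(p)=-p\log p-(1-p)\log(1-p)$.

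We work with the class of losses from [6]. The function $\lambda(\sigma,p)\ge0$ is computable, and there are constants $a,b>0$ and an increasing function $\delta$, positive on $(0,1)$, such that:

- 1) $\max\{\lambda(0,p),\lambda(1,p)\}\ge b$ for every $p$;
- 2) $\lambda(0,0)=\lambda(1,1)=0$;
- 3) $\lambda$ is $\eta$-mixable for some $\eta>0$;
- 4) $\lambda(0,1)=\lambda(1,0)=a$;
- 5) for $0<\epsilon<1$, if both $\lambda(0,p)$ and $\lambda(1,p)$ are at most $a(1-\epsilon)$, then both are at least $a\delta(\epsilon)$.

The square loss $(\sigma-p)^2$ qualifies, with $a=1$, $b=1/4$ and $\delta(\epsilon)=\epsilon^2/4$. Mixability is needed only for the existence result below.

A function $KG$ is a *measure of predictive complexity* if:

- (i) $KG(\Lambda)=0$, and each $x$ has a $p$ with $KG(x\sigma)\ge KG(x)+\lambda(\sigma,p)$ for $\sigma=0,1$;
- (ii) $KG$ is semicomputable from above.

**Proposition 1** [5] *A computable $\eta$-mixable loss has a measure of predictive complexity $KG$ that exceeds any other such measure by at most a constant. Moreover, $KG(x)\le Loss_S(x)+(\ln2/\eta)K(S)+O(1)$ for all computable prediction strategies $S$, where $Loss_S(x)$ is the total loss of $S$ on $x$.*

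Fix any such $KG$; we call it a *version* of predictive complexity. The strategy that always predicts 0 gives a constant $c$ with

$$KG(x)\le am+c\quad\text{whenever } x \text{ has } m \text{ ones}.\tag{1}$$

Put

$$\kappa_n=\min_{l(x)=n}KG(x),\qquad \kappa=\lim_{n\to\infty}\kappa_n .$$

The limit is finite, because $\kappa_n$ is non-decreasing by (i) and $\kappa_n\le c$ by (1).

We use the following textbook properties of prefix complexity $K$; see [4].

- (K1) $K(x)\le K(y)+K(x|y)+O(1)$, and a computable map increases $K$ by at most a constant.
- (K2) Any set of $N$ sequences contains an $x$ with $K(x)\ge\log N$. Also, $\limsup_n K(n)/\log n=1$.
- (K3) (Coding theorem.) If $P(x|y)\ge0$ is semicomputable from below, then $K(x|y)\le-\log P(x|y)+O(1)$ for all $x$ and all $y$ satisfying $\sum_xP(x|y)\le1$.

The usual statement of (K3) assumes the bound on the sum for every $y$. To reduce to it, stop the enumeration for $y$ just before the sum would exceed 1.

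## 3 Summary of results

The worst-case ratio is

$$f(n)=\max_{l(x)=n}\frac{K(x)}{KG(x)} .$$

**Theorem 1** *The relation*

$$\lim_{n\to\infty}\frac{f(n)}{\frac1a\log n}=1\tag{2}$$

*holds if and only if $\kappa\ge a$. More precisely, for every version with $\kappa>0$,*

$$f(n)\sim\max\left\{\frac{\log n}{a},\ \frac{K(n)}{\kappa}\right\}.\tag{3}$$

If $\kappa=0$, some denominator vanishes at every length and $f(n)=\infty$.

Theorem 1 of [6] asserts (2) with no condition on $\kappa$. However, versions with $\kappa<a$ exist (Section 5.1), so we prove that assertion in every case in which it is true. The condition is only a normalization. Adding $a$ to $KG(x)$ for all $x\ne\Lambda$ produces a version with $\kappa\ge a$. Thus **every** version satisfies

$$\max_{l(x)=n}\frac{K(x)}{KG(x)+a}\sim\frac1a\log n .$$

For complexities per symbol, let

$$h_n(t)=\sup\{K(x)/n:\ l(x)=n,\ KG(x)\le tn\},$$

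and let $\underline h(t)$ and $\overline h(t)$ be the lower and upper limits of $h_n(t)$ as $n\to\infty$. The next statement is Theorem 2 of [6], without its restriction on $\epsilon$. It holds for every version.

**Theorem 2** *For each $0<\epsilon<1$, as $t\to0$,*

$$-\frac ta\log\frac ta\le\underline h(t)\le\overline h(t)\le-\frac{t}{a(1-\epsilon)}\log\frac{t}{a(1-\epsilon)}+O(t).$$

We prove it in a sharper form, Theorem 3, which also contains Theorem 4 of [6].

## 4 Non-linear inequalities

Fix $0<\epsilon<1$ and $0<\alpha\le a(1-\epsilon)$. Call $s>0$ *admissible* if

$$2^{-sb}+2^{-sa\delta(\epsilon)}\le1 .$$

The admissible numbers form a ray $[r,\infty)$, where $r$ depends only on $\epsilon$ and the loss.

**Proposition 2** *For admissible $s$ and $0\le j\le n$,*

$$\sum_{l(x)=n}2^{-sKG(x)}\le2^{\,j-s\kappa_j}\,(1+2^{-s\alpha})^n.$$

*Proof.* Every prediction $p$ satisfies

$$2^{-s\lambda(0,p)}+2^{-s\lambda(1,p)}\le1+2^{-s\alpha}.\tag{4}$$

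Indeed, if one loss exceeds $a(1-\epsilon)$, its term is at most $2^{-s\alpha}$ and the other term is at most 1. Otherwise both losses are at least $a\delta(\epsilon)$ by 5), and one is at least $b$ by 1). The left side is then at most 1.

By (i) and (4), increasing the length by one multiplies the sum in the proposition by at most $1+2^{-s\alpha}$. At length $j$ the sum is at most $2^{j-s\kappa_j}$. □

**Proposition 3** *Let $\alpha$ be rational, and fix $j\ge0$ and a rational $u\le\kappa_j$. For all admissible rational $s$ and all $x$ of length $n\ge j$,*

$$K(x)\le s\,(KG(x)-u)+n\log(1+2^{-s\alpha})+K(n,s)+O(1),\tag{5}$$

*where the constant does not depend on $x$, $n$ or $s$.*

*Proof.* Put

$$P(x|n,s)=2^{-j-s(KG(x)-u)}(1+2^{-s\alpha})^{-n}$$

if $l(x)=n$, and $P(x|n,s)=0$ otherwise. By (ii), $P$ is semicomputable from below. By Proposition 2, its sum over $x$ is at most 1 for the stated $n$ and $s$. Apply (K3) and (K1). □

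*Proof of Theorem 1.* Let $\kappa>0$, and let $M(n)$ denote the maximum in (3).

For the upper bound, take $\epsilon<1/2$. Choose $j$ and rationals $\alpha,u$ with

$$(1-2\epsilon)a\le\alpha\le(1-\epsilon)a,\qquad(1-2\epsilon)\kappa\le u\le\kappa_j .$$

Put $s=\lceil(\log n)/\alpha\rceil$. This number is admissible for large $n$, is computable from $n$, and satisfies $2^{-s\alpha}\le1/n$. So (5) becomes

$$K(x)\le(KG(x)-u)\,s+K(n)+O(1).$$

Since $KG(x)\ge u>0$, dividing the right side by $KG(x)$ gives a weighted average of $s$ and $(K(n)+O(1))/u$. Hence $f(n)\le M(n)/(1-2\epsilon)+O(1)$, and $\epsilon$ is arbitrarily small.

For the lower bound, let $m=\lceil\log n\rceil$. There are at least $(n/m)^m$ sequences of length $n$ with $m$ ones, so (K2) and (1) give

$$f(n)\ge\frac{m\log(n/m)}{am+c}=\frac{\log n-\log\log n}{a}-O(1).\tag{6}$$

Also, a sequence $x$ attaining $\kappa_n$ has $KG(x)\le\kappa$ and $K(x)\ge K(n)-O(1)$. Thus $f(n)\ge K(n)/\kappa-O(1)$.

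This proves (3). Since $\limsup K(n)/\log n=1$, relation (3) gives (2) exactly when $\kappa\ge a$. □

**Theorem 3** *Let $0<\epsilon<1$ and $0<t\le\frac12a(1-\epsilon)$. Then*

$$H\left(\frac ta\right)\le\underline h(t)\le\overline h(t)\le H\left(\frac{t}{a(1-\epsilon)}\right)+rt ,$$

*where $r$ is the least admissible number. For sufficiently small $t$, the term $rt$ can be omitted.*

*Proof.* Let $m=\lfloor(tn-c)/a\rfloor$. By (1), all sequences of length $n$ with $m$ ones have $KG(x)\le tn$. There are $\binom nm=2^{nH(t/a)+o(n)}$ of them, so (K2) gives the lower bound.

For the upper bound, use (5) with $j=u=0$ and a fixed $s$. Dividing by $n$ and letting $n\to\infty$ gives

$$\overline h(t)\le st+\log(1+2^{-s\alpha}).\tag{7}$$

By continuity, (7) holds for $\alpha=a(1-\epsilon)$ and every real $s\ge r$. Put $\tau=t/\alpha$ and $s_t=\frac1\alpha\log\frac{1-\tau}{\tau}\ge0$. At $s=s_t$ the right side of (7) equals $H(\tau)$.

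For small $t$ we have $s_t\ge r$, and this choice is allowed. If $s_t<r$, take $s=r$ instead. The first term then grows by at most $rt$, and the second decreases. □

Theorem 2 follows, because $-p\log p\le H(p)\le-p\log p+p\log e$.

To recover Theorem 4 of [6], suppose, as is assumed there, that $\rho=a\delta(\epsilon)/b\le1/2$. Then $s=-\frac2b\log\rho$ is admissible, since

$$2^{-sb}+2^{-sa\delta(\epsilon)}=\rho^2+\rho^{2\rho}\le\rho^2+4^{-\rho}\le\rho^2+1-\rho\le1 .$$

Here $4^{-\rho}\le1-\rho$ holds on $[0,\frac12]$ by convexity. So $r\le-\frac2b\log\rho$, which is the coefficient in [6].

## 5 Appendix

### 5.1 The condition on $\kappa$ is not automatic

Take any version $KG$ and any rational $v\ge0$. Define

$$KG_v(\Lambda)=0,\qquad KG_v(0^n)=v\ \ (n\ge1),\qquad KG_v(x)=KG(x)+a+v\ \ \text{if } x \text{ contains a } 1 .$$

Condition (i) holds at $\Lambda$ and at $0^n$ with $p=0$. At every other sequence it holds with the prediction used for $KG$. Condition (ii) is inherited from $KG$. Since $KG_v\le KG+a+v$, the function $KG_v$ has all the properties in Proposition 1.

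This version has $\kappa=v$. For $v=a/2$, the sequences $0^n$ alone give $f(n)\ge\frac2aK(n)-O(1)$, which contradicts (2). In [6], the term $2\log n$ that pays for describing $n$ is lost between formulas (27) and (28).

### 5.2 The second-order term

Theorem 3 of [6] is an auxiliary estimate of $f(n)$. When $\kappa\ge a$, its upper bound $f(n)\le\frac{\log n}{a(1-\epsilon)}+O(1)$ follows for large $n$ from our Theorem 1. Its lower bound is $\frac1a\log n-O(1)$, whereas (6) has an extra term $-\frac1a\log\log n$. That term cannot be removed.

**Proposition 4** *For the square loss, $f(n)=\log n-\log\log n+O(1)$ if $\kappa>1$. If only $\kappa>0$ is assumed, the same estimate holds as $n$ runs through the powers of 2.*

*Proof.* The lower bound is (6). For the upper bound we first sharpen (4): for $s\ge24$,

$$2^{-sp^2}+2^{-s(1-p)^2}\le1+4\cdot2^{-s}.$$

By symmetry, assume $p\le1/2$. If $p\le1/s$, use $s(1-p)^2\ge s-2$. Otherwise the first term is at most $2^{-1/s}\le1-\frac1{2s}$, and the second is at most $2^{-s/4}\le\frac1{2s}$.

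With this estimate, the proofs of Propositions 2 and 3 give

$$K(x)\le s\,(KG(x)-u)+6n2^{-s}+K(n,s)+O(1).$$

Let $w=1$ in the first case of the proposition and $w=0$ in the second. Then $\kappa>w$, and $K(n)\le(w+o(1))\log n$ for the lengths under consideration. Choose $j$ and positive rationals $u,\gamma$ with $w+6\gamma<u\le\kappa_j$, and put

$$s=\left\lceil\log\frac{n}{\gamma\lceil\log n\rceil}\right\rceil .$$

This number is computable from $n$ and is asymptotic to $\log n$. Therefore, for large $n$,

$$K(x)\le s\,KG(x)+(w+6\gamma-u+o(1))\log n\le s\,KG(x).$$

Thus $f(n)\le s=\log n-\log\log n+O(1)$. □
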